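# Modified BAS iteration with frozen signs for absolute value equation: the golden ratio threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** The modified block-diagonal and anti-block-diagonal splitting (MBAS) method for $Ax-|x|=b$ contains a shift $\alpha\ge0$ and a sign matrix. If the signs are taken from the new iterate, the method converges for every shift when $A$ is symmetric with smallest eigenvalue $\lambda_{\min}>1$. We ask what happens if the signs stay frozen at the old iterate. We prove that the same statement then holds with $1$ replaced by $(1+\sqrt5)/2$, and with no smaller constant. The best constant for an individual shift is found for all sufficiently small $\alpha$ and for $\alpha\ge1/2$, where it equals $1$. For nonsymmetric matrices, the known convergence condition of the MBAS method remains sufficient when $\alpha\ge3$.

**Keywords:** absolute value equation; MBAS iteration method; sign matrix; global convergence; cycle

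**Mathematics Subject Classification:** 65F10, 65H10, 90C33

## 1. Introduction

Many iteration methods for the absolute value equation (AVE)

$$Ax-|x|=b,\qquad A\in\mathbb R^{n\times n},\ b\in\mathbb R^n,\tag{1.1}$$

start from its block form

$$\begin{bmatrix}A&-I\\-\hat D&I\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}b\\0\end{bmatrix},\qquad \hat D=D(x)=\operatorname{diag}(\operatorname{sign}(x)).\tag{1.2}$$

Li and Wu [1] derived the block-diagonal and anti-block-diagonal splitting (BAS) method from (1.2). Its second equation contains the product $\hat Dx^{(k)}$. Li and Yong [2] replaced the vector $x^{(k)}$ in this product by $x^{(k+1)}$ and obtained the following scheme.

**The MBAS method:** Given $\alpha\ge0$ and $x^{(0)},y^{(0)}\in\mathbb R^n$, compute for $k=0,1,\dots$

$$\begin{cases}x^{(k+1)}=(\alpha I+A)^{-1}(\alpha x^{(k)}+y^{(k)}+b),\\ y^{(k+1)}=\dfrac1{1+\alpha}(\hat Dx^{(k+1)}+\alpha y^{(k)}).\end{cases}\tag{1.3}$$

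With the Euclidean norm, the convergence condition in [2, Theorem 2.2] is equivalent to

$$(1+\alpha)\beta<1,\qquad\beta=\|(\alpha I+A)^{-1}\|.\tag{1.4}$$

It holds for every $\alpha\ge0$ if $A$ is symmetric with smallest eigenvalue $\lambda_{\min}>1$ [2, Theorem 2.3].

The matrix $\hat D$ in (1.3) carries no iteration index, and there are two natural choices. With *updated* signs, $\hat D=D(x^{(k+1)})$, the product is $|x^{(k+1)}|$, as in the methods of [3, 4]. The estimates of [2] then apply because the absolute value is nonexpansive. With *frozen* signs, $\hat D=D(x^{(k)})$ remains the matrix of the BAS method. A step is then one shifted block Gauss–Seidel sweep for the linear system whose exact solution is the generalized Newton (GN) iterate [5]. This is a one-step Newton–Gauss–Seidel scheme in the sense of [6].

The two versions agree until a sign changes. Does the choice affect the convergence theorems?

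The frozen version is discontinuous, and the closest earlier results concern the GN method. That method converges if $\|A^{-1}\|<1/3$ [7, 8]. Further sufficient conditions are given in [9, 10], and GN cycles for nonsymmetric cyclic matrices were found in [9]. For frozen signs and $\alpha=0$, the usual GN argument gives

$$\|x^{(k+1)}-x^*\|\le\|A^{-1}\|\big(\|x^{(k)}-x^*\|+2\|x^{(k-1)}-x^*\|\big),$$

where $x^*$ is the solution. For symmetric positive definite $A$, this proves convergence only when $\lambda_{\min}>3$.

In this paper we show that the exact constant is the golden ratio

$$\varphi=\frac{1+\sqrt5}2.$$

The frozen version converges for every shift if $A$ is symmetric and $\lambda_{\min}>\varphi$. For each symmetric nonsingular M-matrix this condition is also necessary. We find the best constant for each sufficiently small shift as well. Finally, the conditions of [2] become sufficient again for $\alpha\ge1/2$ in the symmetric positive definite case, and for $\alpha\ge3$ in general.

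The proof for symmetric matrices combines a quadratic inequality along sequences with a condition on the unit circle. This approach comes from absolute stability theory [11] and was applied to optimization methods in [12]. Inequalities obtained by examining sign patterns appear in [13] for the positive-part function. Those results treat continuous maps without memory. The new ingredient here is Lemma 2.3, an inequality for the map $(\xi_k)\mapsto(\operatorname{sign}(\xi_{k-1})\xi_k)$.

Section 2 contains the convergence theorems and the cycles that show their sharpness. Section 3 gives examples, and Section 4 concludes.

## 2. The MBAS method with frozen signs

We first write out the method, with $\operatorname{sign}(0)=0$.

**The frozen-sign MBAS (FMBAS) method:** Given $\alpha\ge0$ and $x^{(0)},y^{(0)}\in\mathbb R^n$, compute for $k=0,1,\dots$

$$\begin{cases}x^{(k+1)}=(\alpha I+A)^{-1}(\alpha x^{(k)}+y^{(k)}+b),\\ y^{(k+1)}=\dfrac1{1+\alpha}\big(D(x^{(k)})x^{(k+1)}+\alpha y^{(k)}\big).\end{cases}\tag{2.1}$$

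We call the method *convergent* if $x^{(k)}$ tends to a solution of (1.1) for every $b$ and all initial vectors.

Eliminating $y^{(k)}=(\alpha I+A)x^{(k+1)}-\alpha x^{(k)}-b$ gives the equivalent recurrence

$$(1+\alpha)(\alpha I+A)d^{(k)}-\alpha^2d^{(k-1)}+Ax^{(k)}=D(x^{(k-1)})x^{(k)}+b,\qquad k\ge1,\tag{2.2}$$

where $d^{(k)}=x^{(k+1)}-x^{(k)}$.

A Laurent polynomial $H(z)=\sum H_jz^j$ acts on sequences by $(H\xi)_k=\sum H_j\xi_{k+j}$. On an eigenvector of $A$ with eigenvalue $\lambda$, the left side of (2.2) acts as

$$m_\lambda(z)=\lambda z+\alpha(1+\lambda)(z-1)+\alpha^2(z-2+z^{-1})=Pz-Q+Rz^{-1},\tag{2.3}$$

where $P=(1+\alpha)(\alpha+\lambda)$, $Q=\alpha(1+2\alpha+\lambda)$ and $R=\alpha^2$. We shall also use the following inequality, which is checked componentwise:

$$\|D(x')x-|x|\|\le2\|x-x'\|.\tag{2.4}$$

Lemma 2.1 reduces convergence to an estimate of the increments.

**Lemma 2.1.** *Let (1.4) hold. Then (1.1) has a unique solution $x^*$, and every FMBAS sequence is bounded. Put $\varepsilon_k=\|x^{(k-1)}-x^*\|^2+\|x^{(k)}-x^*\|^2$. If there is a constant $C$ such that*

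$$\sum_{k=M}^{N-1}\|d^{(k)}\|^2\le C(\varepsilon_M+\varepsilon_{N+1})\qquad\text{for all }1\le M<N,\tag{2.5}$$

*then $x^{(k)}\to x^*$ R-linearly.*

*Proof.* The smallest singular value of $A$ is at least $1/\beta-\alpha>1$. Thus $x\mapsto A^{-1}(|x|+b)$ is a contraction. Hence $x^*$ exists and is unique, and $\|x-x^*\|\le C_1\|Ax-|x|-b\|$ for all $x$.

Choose $1<\vartheta<1/\beta-\alpha$ and use the norm $\max\{\vartheta\|x\|,\|y\|\}$. For any fixed sign matrix, the linear part of (2.1) has norm at most

$$\max\Big\{\beta(\alpha+\vartheta),\ \frac{\alpha+1/\vartheta}{1+\alpha}\Big\}<1.\tag{2.6}$$

So the sequence is bounded.

By (2.2) and (2.4), $\|x^{(k)}-x^*\|\le C_2(\|d^{(k-1)}\|+\|d^{(k)}\|)$. Boundedness and (2.5) show that $S_M=\sum_{k\ge M}\|d^{(k)}\|^2$ is finite, and therefore $\varepsilon_N\to0$. Letting $N\to\infty$ in (2.5), we get for $M\ge2$

$$S_{M+1}\le S_M\le C\varepsilon_M\le C_3(S_{M-2}-S_{M+1}).$$

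Hence $S_{M+1}\le\frac{C_3}{1+C_3}S_{M-2}$, which gives R-linear convergence. □

Let $H$ be a real Laurent polynomial with $H(1)=0$, and let $c>0$. We call $(H,c)$ *admissible* if every periodic real sequence $\xi$ satisfies

$$G(\xi):=c\sum_k(\xi_{k+1}-\xi_k)^2+\sum_k(1-\operatorname{sign}\xi_{k-1})\,\xi_k\,(H\xi)_k\ge0,\tag{2.7}$$

where the sums run over one period. On the unit circle we write $L=|z-1|^2$.

**Lemma 2.2.** *Let $(H,c)$ be admissible. Suppose that, for some $\lambda\in\mathbb R$ and $\epsilon>0$,*

$$\operatorname{Re}\big[\overline H\,(m_\lambda-1)\big]\ge cL,\qquad \operatorname{Re}\big[\overline H\,((1+\alpha)z-\alpha)\big]\ge\epsilon L\qquad(|z|=1).\tag{2.8}$$

*Then the FMBAS method is R-linearly convergent for every symmetric $A$ with $\lambda_{\min}>\max\{1,\lambda\}$.*

*Proof.* Condition (1.4) holds, so it suffices to prove (2.5). Extend $x^{(M)},\dots,x^{(N)}$ to a vector sequence $\xi$ of period $N-M+1$. Let $r_k$ be the left side of (2.2) minus its right side, evaluated on $\xi$. Then $r_k=0$ for $M<k<N$, and

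$$\begin{aligned}r_M&=\alpha^2(x^{(N)}-x^{(M-1)})-\big(D(x^{(N)})-D(x^{(M-1)})\big)x^{(M)},\\ r_N&=(1+\alpha)(\alpha I+A)(x^{(M)}-x^{(N+1)}).\end{aligned}$$

By (2.4), $\sum\|r_k\|^2\le C_4(\varepsilon_M+\varepsilon_{N+1})$.

Let $\mathcal M\xi$ denote the left side of (2.2). Since $\sum(H\xi)_k=0$,

$$\sum_k(H\xi)_k^Tr_k=\sum_k(H\xi)_k^T(\mathcal M\xi-\xi)_k+\sum_k(H\xi)_k^T(I-D(\xi_{k-1}))\xi_k.$$

We estimate the first sum on the right in an orthonormal eigenbasis of $A$, using Parseval's identity, (2.8) and

$$m_{\lambda'}=m_\lambda+(\lambda'-\lambda)((1+\alpha)z-\alpha).$$

We estimate the second sum by applying (2.7) to each of the original coordinates. The terms containing $c$ cancel, and

$$\sum_k(H\xi)_k^Tr_k\ge\epsilon(\lambda_{\min}-\lambda)\sum_k\|\xi_{k+1}-\xi_k\|^2.$$

Since $z-1$ divides $H$, we have $\sum\|(H\xi)_k\|^2\le C_5\sum\|\xi_{k+1}-\xi_k\|^2$ with $C_5$ independent of the period. The Cauchy–Schwarz inequality now gives (2.5). □

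The next lemma supplies the admissible pairs.

**Lemma 2.3.** *(a) The pair $(z-1,2)$ is admissible.*

*(b) The pair $(H,3\rho^2)$ with*

$$H=3\big[(\rho^2-2\rho)z^{-1}+1-\rho^2+(2\rho-1)z\big]+\sigma(1-z^3)+\tau(z-z^{-2})+\eta(z^{-1}-z^2)\tag{2.9}$$

*is admissible for all $(\rho,\sigma,\tau,\eta)$ in a neighborhood of*

$$(\rho,\sigma,\tau,\eta)=(\varphi,\ \sqrt5,\ 3-\varphi,\ 2).\tag{2.10}$$

*Proof.* Since $G(\xi)=\lim_{s\downarrow0}\frac12[G(\xi+s)+G(\xi-s)]$, we may assume that $\xi$ has no zero entry. Put $\chi_k=1$ if $\xi_{k-1}<0$, and $\chi_k=0$ otherwise. Then

$$G=\sum_k(2c+2H_0\chi_k)\xi_k^2+2\sum_k\sum_{l\ge1}M_l(\chi_k,\chi_{k+l})\,\xi_k\xi_{k+l},\tag{2.11}$$

where $M_1(i,j)=iH_1+jH_{-1}-c$ and $M_l(i,j)=iH_l+jH_{-l}$ for $l\ge2$.

If $\xi$ changes sign, divide it into maximal runs of equal sign, with the following notation.

- A negative run of length $\ell$ is $(-v,-h_2,\dots,-h_\ell)$.
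- A positive run of length $\ell$ is $(t,p_2,\dots,p_\ell)$.
- In each run, $h_k$ or $p_k$ is set to zero for all $k\notin\{2,\dots,\ell\}$.
- A prime refers to the next run of the same sign.

Thus $\chi=1$ exactly at the entries $-h_k$ and $t$.

(a) Here $M_1<0$ and $M_l=0$ for $l\ge2$, so all terms joining different runs are nonnegative. A negative run contributes

$$4v^2-4vh_2+\sum(h_{k+1}-h_k)^2\ge(2v-h_2)^2.$$

A positive run contributes $2t^2-2tp_2+2\sum(p_{k+1}-p_k)^2\ge0$. If there is no sign change, $G$ is a positive multiple of $\sum(\xi_{k+1}-\xi_k)^2$.

(b) Put $\delta=\eta+\tau-3$, $\gamma=\tau-3(\rho-1)^2$ and $\kappa=\sigma+\eta/\rho$. At (2.10), to five decimals,

$$\rho=1.61803,\quad\sigma=2.23607,\quad\tau=1.38197,\quad\delta=0.38197,\quad\gamma=0.23607,\quad\kappa=3.47214.$$

Every numerical bound on a coefficient below is strict at (2.10), so it also holds nearby.

The coefficient of $\xi_k^2$ in (2.11) is $6\rho^2$ if $\chi_k=0$, and $6+2\sigma$ if $\chi_k=1$. The remaining coefficients are:

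| $(\chi_k,\chi_{k+l})$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $M_1$ | $-3\rho^2$ | $\eta-6\rho$ | $\gamma$ | $\delta$ |
| $M_2$ | $0$ | $-\tau$ | $-\eta$ | $-(3+\delta)$ |
| $M_3$ | $0$ | $0$ | $-\sigma$ | $-\sigma$ |

For a sequence $h$ define

$$q_k(h)=\sigma(h_k-h_{k-3})^2+(3+\delta)(h_k-h_{k-2})^2-\delta(h_{k-2}-h_{k-3})^2.$$

Minimization over $h_k$ gives

$$q_k(h)\ge\Big(\frac{\sigma(3+\delta)}{\sigma+3+\delta}-\delta\Big)(h_{k-2}-h_{k-3})^2\ge0.964\,(h_{k-2}-h_{k-3})^2.\tag{2.12}$$

If all entries are negative, then $G=\sum q_k(\xi)\ge0$. If all are positive, (2.7) is obvious. In the remaining case we bound the terms joining different runs by charges to the individual runs. We then show that the terms inside each run cover its charges.

*Step 1: entries of opposite signs.* Their terms are nonnegative unless the coefficient is $\delta$ or $\gamma$.

The coefficient $\delta$ occurs when a negative run with $\ell\ge2$ is followed by an entry $t$. For $\ell\ge3$ the term is $-2\delta th_\ell$. For every negative run put

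$$e=h_2-\rho v.$$

For $\ell=2$ we add the term joining $-v$ and $t$. Since $\delta\rho<\tau$, the sum is $-2t(\delta h_2-\tau v)\ge-2\delta t|e|$.

The coefficient $\gamma$ occurs when a positive run consisting only of $t$ is followed by a negative run. We add the term joining $t$ and $-h_2$, if present. Since $\gamma/\rho<\delta$, the sum is $-2t(\gamma v-(3+\delta)h_2)\ge-2\delta t|e|$.

As $\delta^2<0.15$, we have $2\delta ts\le0.5t^2+0.3s^2$ for all $s$. It therefore suffices to charge

- $t^2$ to each positive run,
- $0.6e^2$ to each negative run with $\ell\le2$,
- $0.3e^2+0.3h_\ell^2$ to each negative run with $\ell\ge3$.

*Step 2: positive runs.* The terms inside a positive run sum to

$$I^+=(6+2\sigma)t^2+2t(\gamma p_2-\eta p_3-\sigma p_4)+3\rho^2\sum_{k=1}^{\ell}f_k^2,\qquad f_k=p_{k+1}-p_k.$$

Suppose that one negative entry separates the run from the next positive run. For $\ell=1$, $\ell=2$ and $\ell\ge3$, the joining terms are respectively

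$$-2t\big((3+\delta)t'+\sigma p_2'\big),\qquad-2t'(\sigma t+\tau p_2),\qquad-2\tau t'p_\ell.$$

The only other joining term is $-2\sigma tt'$, which occurs when $\ell=1$ and two negative entries intervene. In all cases the sum is at least

$$-2X(3t'+2p_2')\ge-6X^2-\tfrac16(3t'+2p_2')^2,$$

where $X=1.13t$ for $\ell=1$, $X=0.75t+0.5p_2$ for $\ell=2$, and $X=0.5p_\ell$ for $\ell\ge3$.

So we must show that $B=I^+-t^2-\frac16(3t+2p_2)^2-6X^2$ is nonnegative. For $\ell=1$, $B\ge0.3t^2$. For $\ell=2$, $B\ge4.59t^2-6.5tp_2+13.5p_2^2\ge0$. For $\ell\ge3$ we use $p_\ell=-f_\ell$ and express $p_2,p_3,p_4$ through $f_1,f_2,f_3$:

$$B\ge7.97t^2+7.18f_1^2+7.85f_2^2+6.35f_3^2-2t\big(5.01|f_1|+4.24|f_2|+2.24|f_3|\big).$$

Completing three squares gives $B\ge(7.97-6.58)t^2\ge0$.

*Step 3: negative runs.* The terms inside a negative run sum to

$$I^-=6\rho^2v^2-2v\big((6\rho-\eta)h_2+\tau h_3\big)+E,\qquad E=\sum_{k\in\mathbb Z}q_k(h).$$

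Put $Y=\eta v+\sigma h_2$, so that $Y=\kappa h_2-(\eta/\rho)e=\rho\kappa v+\sigma e$. The terms joining the run to the next negative run sum to $-2h_\ell Y'-2\sigma h_{\ell-1}v'$ if one positive entry intervenes. They sum to $-2\sigma h_\ell v'$ if two intervene, and to zero otherwise.

For $a_0,a_1\ge0$, the bound $\sigma^2/(\rho\kappa)<0.9$ gives

$$\begin{aligned}2a_0Y+2\sigma a_1v&=2Y\Big(a_0+\frac{\sigma a_1}{\rho\kappa}\Big)-\frac{2\sigma^2}{\rho\kappa}a_1e\\&\le\frac{Y^2}\kappa+2.7e^2+\kappa\Big(a_0+\frac{\sigma a_1}{\rho\kappa}\Big)^2+0.3a_1^2\le\Theta+\Psi(a_0,a_1),\end{aligned}$$

where

$$\Theta=\kappa h_2^2-\frac{2\eta}\rho eh_2+3.2e^2\ge0,\qquad\Psi(a_0,a_1)=\kappa a_0^2+2.77a_0a_1+0.86a_1^2.$$

Since $\Psi(0,h_\ell)\le\Psi(h_\ell,h_{\ell-1})$, the joining terms are always at least $-\Theta'-\Psi(h_\ell,h_{\ell-1})$. We therefore charge $\Theta+\Psi(h_\ell,h_{\ell-1})$ to each negative run. Substituting $v=(h_2-e)/\rho$ gives

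$$I^--\Theta=E-(6+\sigma-\eta/\rho)h_2^2-\frac{2\tau}\rho(h_2-e)h_3+2.8e^2.\tag{2.13}$$

If $\ell\le2$, then $E=(6+2\sigma)h_2^2$, so (2.13) equals $\kappa h_2^2+2.8e^2$. This covers $\Psi(h_\ell,h_{\ell-1})=\kappa h_2^2$ and the charge $0.6e^2$ from Step 1.

Let $\ell\ge3$. Since $2.5e^2+2(\tau/\rho)eh_3\ge-0.3h_3^2$, it remains to prove

$$E\ge\big(7.001h_2^2+1.71h_2h_3+0.3h_3^2\big)+\big(3.78h_\ell^2+2.77h_\ell h_{\ell-1}+0.86h_{\ell-1}^2\big).\tag{2.14}$$

For $\ell=3$ this follows from $E\ge10.47(h_2^2+h_3^2)$. For $\ell\ge4$ the indices $2,3,4,5,\ell+2,\ell+3$ are distinct, and all $q_k$ are nonnegative. The definition of $q_k$ and (2.12) give

$$\begin{aligned}q_2+q_3+q_4+q_5&\ge5.618(h_2^2+h_3^2)+0.964\big(h_2^2+(h_3-h_2)^2\big),\\ q_{\ell+2}+q_{\ell+3}&\ge4.85h_\ell^2+0.76h_\ell h_{\ell-1}+1.85h_{\ell-1}^2.\end{aligned}$$

Subtracting the two brackets in (2.14) leaves

$$0.545h_2^2-3.638h_2h_3+6.282h_3^2\qquad\text{and}\qquad1.07h_\ell^2-2.01h_\ell h_{\ell-1}+0.99h_{\ell-1}^2.$$

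Both forms are positive definite. Summing over the runs in one period proves (2.7). □

We can now prove the main result.

**Theorem 2.4.** *Let $A$ be symmetric and $\alpha\ge0$. The FMBAS method is R-linearly convergent under either of the following conditions:*

*(a) $\lambda_{\min}>1$ and $(1+2\alpha)(1+\lambda_{\min})>4$;*

*(b) $\lambda_{\min}>\varphi$.*

*In particular, $\lambda_{\min}>1$ suffices when $\alpha\ge1/2$.*

*Proof.* (a) Take $(H,c)=(z-1,2)$ and $\lambda=4/(1+2\alpha)-1$. The left sides in (2.8) equal

$$(1+\lambda)(\tfrac12+\alpha)L+\tfrac12\alpha^2L^2\ge2L\qquad\text{and}\qquad(\tfrac12+\alpha)L.$$

Thus Lemma 2.2 applies.

(b) For $\alpha\ge0.3$ the claim follows from (a). Let $\alpha\le0.3$, and take $H$ at the point (2.10):

$$H=(\varphi-3)z^{-2}+(5-3\varphi)z^{-1}-\varphi^2+5\varphi z-2z^2-\sqrt5z^3.$$

Using $\varphi^2=\varphi+1$ and $z=e^{i\theta}$, we find

$$\begin{aligned}\operatorname{Re}[\overline H(\varphi z-1)]&=3\varphi^2L,\\ \operatorname{Re}[\overline H(z-1)]&=L\big[3(1-\cos\theta)+(3\varphi-4)(1-\cos2\theta)\big]\ge\tfrac32L^2,\\ 2\operatorname{Re}H&=-(5+2\varphi)L+(5-\varphi)|z^2-1|^2+\sqrt5\,|z^3-1|^2.\end{aligned}\tag{2.15}$$

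Since $|z^j-1|^2\le j^2L$, the last line gives $-4.12L\le\operatorname{Re}H\le12.71L$. By (2.3),

$$\operatorname{Re}[\overline H(m_\varphi-1)]\ge3\varphi^2L+\alpha L^2\big(\tfrac32\varphi^2-12.71\alpha\big)\ge3\varphi^2L.$$

Moreover,

$$\operatorname{Re}[\overline H((1+\alpha)z-\alpha)]\ge\operatorname{Re}[\overline Hz]=\frac{3\varphi^2L+\operatorname{Re}H}\varphi\ge2L.\tag{2.16}$$

Lemma 2.2 with $\lambda=\varphi$ completes the proof. □

To describe the obstruction, put

$$F(\alpha,\lambda)=(1+3\alpha+3\alpha^2)(\lambda^2+3\alpha\lambda+3\alpha^2)-(1+\alpha)(1+\lambda).$$

The function $F(\alpha,1)$ is increasing for $\alpha\ge0$ and vanishes at $\alpha_0\approx0.1497$. For $0\le\alpha<\alpha_0$, let $\Lambda(\alpha)>1$ be the larger root of the quadratic $F(\alpha,\cdot)$. In particular, $\Lambda(0)=\varphi$.

**Theorem 2.5.** *Let $A$ be symmetric positive definite, and suppose that $\lambda=\lambda_{\min}$ has an eigenvector $u\ge0$.*

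*(a) If $\lambda\le\varphi$, the FMBAS method with $\alpha=0$ is not convergent.*

*(b) If $0\le\alpha<\alpha_0$ and $1<\lambda<\Lambda(\alpha)$, then for some $b$ the method has a cycle of period three, although (1.4) holds. If $u>0$, the cycle attracts an open set of initial vectors.*

*Proof.* For real $s$ we have $D(su)u=\operatorname{sign}(s)u$. So multiples of $u$ obey the scalar iteration with $A=\lambda$.

(a) Put $\nu=1/\lambda$, $b=-\lambda u$, $x^{(0)}=u$ and $y^{(0)}=-u$. If $(x^{(k)},y^{(k)})=(tu,-tu)$ with $t>0$, the next three iterates are

$$-(\nu t+1)u,\qquad-(\nu^2t+\nu+1)u,\qquad(\nu^3t+\nu^2+\nu-1)u,$$

and $y^{(k+3)}=-x^{(k+3)}$. Since $\nu^2+\nu\ge1$, this pattern repeats forever. The coefficient of $x^{(3j)}$ is positive and that of $x^{(3j+1)}$ is below $-1$, so there is no limit.

(b) With $P,Q,R$ from (2.3), put

$$T=P-R,\qquad V=1-Q-R,\qquad W=1+P+Q.$$

Expansion gives

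$$V+W=T+2,\qquad T^2-VW=F(\alpha,\lambda).\tag{2.17}$$

Let $t,v,h>0$. The periodic sequence $(tu,-vu,-hu)$ satisfies (2.2) for some $b$ exactly when

$$(1-Q)t-Pv-Rh=Rt+(1+Q)v-Ph=Pt-Rv-(1-Q)h.$$

These equations read $Vt-Wv+Th=0$ and $(T-V)t+Tv-Vh=0$. They are solved by

$$t=VW-T^2,\qquad v=T^2-TV+V^2,\qquad h=VT+W(T-V).$$

Since $F(\alpha,\lambda)<0$, we have $t>0$ and $0<V\le1<T$. Hence $v,h>0$ as well.

If $u>0$, points near the cycle have the same signs as the cycle. Their deviations from it contract by (2.6). □

**Corollary 2.6.** *Let $A$ be a symmetric nonsingular M-matrix. The FMBAS method is convergent for every $\alpha\ge0$ if and only if $\lambda_{\min}>\varphi$.*

*Proof.* Since $A^{-1}\ge0$, the Perron–Frobenius theorem gives a nonnegative eigenvector for $\lambda_{\min}$. Apply Theorems 2.4(b) and 2.5(a). □

For small shifts, the cycle of Theorem 2.5(b) determines the exact threshold.

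**Theorem 2.7.** *There is an absolute constant $\alpha_1\in(0,\alpha_0)$ with the following property. If $0\le\alpha\le\alpha_1$, the FMBAS method is R-linearly convergent for every symmetric $A$ with $\lambda_{\min}>\Lambda(\alpha)$. The bound $\Lambda(\alpha)$ cannot be decreased.*

*Proof.* Sharpness follows from Theorem 2.5(b). For convergence, take $\lambda=\Lambda(\alpha)$, and take $\rho=W/T$ and $\sigma=\sqrt5$ in (2.9). Consider

$$J=\operatorname{Re}[\overline H(m_\lambda-1)]-3\rho^2L-\tfrac12R\sigma|z+1|^2|z^3-1|^2.$$

The terms in $\cos4\theta$ cancel. Thus $J$ is a cosine polynomial of degree at most three, and it vanishes at $\theta=0$.

Its coefficients of $\cos3\theta$ and $\cos2\theta$ are affine in $(\tau,\eta)$. At $\alpha=0$ their linear parts are $-\varphi\tau$ and $\tau+\varphi^2\eta$, which are independent. For small $\alpha$ there is therefore a unique choice of $(\tau,\eta)$ that annihilates both coefficients. By (2.15), the resulting parameters tend to (2.10) as $\alpha\to0$.

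Now $J$ is a constant multiple of $L$. At $z=e^{2\pi i/3}$,

$$H=-\tfrac92(\rho^2-1)+\tfrac{3\sqrt3}2(4\rho-1-\rho^2)\,i,\qquad m_\lambda-1=T\big(\tfrac12-\rho+\tfrac{\sqrt3}2i\big).$$

So $\operatorname{Re}[\overline H(m_\lambda-1)]=\frac92T\rho(\rho^2-\rho+1)$ at this point. By (2.17), $V=T/\rho$ and $T(\rho^2-\rho+1)=2\rho$. The value is therefore $9\rho^2=3\rho^2L$. Hence $J\equiv0$, which proves the first inequality in (2.8).

The quotient $\operatorname{Re}[\overline H((1+\alpha)z-\alpha)]/L$ is a cosine polynomial whose coefficients depend continuously on $\alpha$. By (2.16) it is at least $1$ for small $\alpha$. Lemmas 2.3(b) and 2.2 give the result. □

Finally, a larger shift removes the need for symmetry. Write $y_-=\max\{-y,0\}$.

**Lemma 2.8.** *Let $\alpha\ge3$ and $\Phi(x,y)=\alpha^{-1}[(|x|-y)^2+2y_-^2]$. If real numbers satisfy $(1+\alpha)y'=\operatorname{sign}(x)x'+\alpha y$, then*

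$$(y'-y)^2+\Phi(x',y')\le(x'-x)^2+\Phi(x,y).\tag{2.18}$$

*Proof.*  Put $u=|x|$, $v=|x'|$ and $g=\operatorname{sign}(x)x'$. The left side of (2.18) is convex in $g$. So it suffices to treat two cases: $g=v$, and $g=-v$ with $|x'-x|=u+v$. When $x=0$, the value $g=0$ is their midpoint. In both cases we use the identity

$$(y'-y)^2+\frac{(v-y')^2}\alpha=\frac{(v-y)^2}{1+\alpha}+\frac{(v-g)^2}{\alpha(1+\alpha)}.$$

If $g=v$, the right side is at most $(v-u)^2+(u-y)^2/\alpha$ by the Cauchy–Schwarz inequality, and $y'_-\le y_-$. This proves (2.18).

If $g=-v$, multiplication by $\alpha(1+\alpha)$ turns (2.18) into

$$\alpha(v-y)^2+4v^2+\frac{2(\alpha y-v)_-^2}{1+\alpha}\le(1+\alpha)\big[\alpha(u+v)^2+(u-y)^2+2y_-^2\big].\tag{2.19}$$

For $y\ge0$ the left side is at most $\alpha(v-y)^2+4.5v^2$. The right side is at least $\alpha(1+\alpha)v^2$, which suffices when $y\le v$. By the Cauchy–Schwarz inequality it is also at least $\alpha(v+y)^2$, which suffices when $y\ge v$.

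For $y=-s<0$ the right side is smallest at $u=0$. There, $1+\alpha$ times the difference of the two sides of (2.19) is

$$(\alpha^3+\alpha^2-4\alpha-6)v^2-2\alpha(\alpha+3)vs+(5\alpha+3)s^2.$$

This form has determinant $2(\alpha-3)(\alpha+1)^2(2\alpha+3)\ge0$ and a positive last coefficient, so it is nonnegative. □

**Theorem 2.9.** *If $\alpha\ge3$, the FMBAS method is R-linearly convergent for every $A\in\mathbb R^{n\times n}$ that satisfies (1.4).*

*Proof.* Fix $1\le M<N$ and put $S^2=\sum_{k=M-1}^{N-1}\|d^{(k)}\|^2$. Sum (2.18) over the coordinates and over $k$. Since $\Phi(x,y)\le(|x|-y)^2$,

$$\sum_{k=M-1}^{N-1}\|y^{(k+1)}-y^{(k)}\|^2\le S^2+\big\||x^{(M-1)}|-y^{(M-1)}\big\|^2\le S^2+C_6\varepsilon_M.$$

The last step uses $y^{(M-1)}-|x^*|=(\alpha I+A)(x^{(M)}-x^*)-\alpha(x^{(M-1)}-x^*)$.

The first equation of (2.1) gives $\|d^{(k+1)}\|\le\beta(\alpha\|d^{(k)}\|+\|y^{(k+1)}-y^{(k)}\|)$. Therefore

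$$S\le\|d^{(M-1)}\|+(1+\alpha)\beta S+\beta\sqrt{C_6\varepsilon_M}.$$

By (1.4) this implies (2.5), and Lemma 2.1 applies. □

## 3. Numerical examples

All values in this section come from exact formulas and are rounded to three decimals.

**Example 1.** Let $n=1$, $A=3/2$ and $b=-19$, so that $x^*=-7.6$. Table 1 compares the two versions of (1.3) for $\alpha=0$, $x^{(0)}=2$ and $y^{(0)}=-2$. With updated signs, the error shrinks by the factor $2/3$ at each step. With frozen signs, the iteration follows an attracting cycle.

**Table 1.** The iterates $x^{(k)}$ of Example 1.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| Updated signs | 2 | −14 | −3.333 | −10.444 | −5.704 | −8.864 | −6.757 |
| Frozen signs | 2 | −14 | −22 | 2 | −14 | −22 | 2 |

**Example 2.** As in [2, Example 3], let $A=\hat A+\mu I$ with $\mu\ge0$, where $\hat A$ is the five-point Laplacian on an $m\times m$ grid. Then

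$$\lambda_{\min}=\mu+4-4\cos\frac\pi{m+1},$$

and the corresponding eigenvector is positive. By Corollary 2.6, the FMBAS method is convergent for all grids and all shifts exactly when $\mu\ge\varphi$.

For $\mu=1$, it is convergent for all shifts exactly when $m\le4$. For $\mu=1$ and $m\ge6$, the shift $\alpha=0.02$ produces an attracting cycle for some $b$, whereas every $\alpha\ge1/2$ gives convergence.

Table 2 summarizes the symmetric positive definite case. Here $\lambda^*(\alpha)$ is the least constant such that $\lambda_{\min}>\lambda^*(\alpha)$ guarantees convergence. It is at least $1$, because $x-|x|=1$ has no solution.

**Table 2.** Bounds on $\lambda^*(\alpha)$ from Theorems 2.4 and 2.5.

| $\alpha$ | 0 | 0.01 | 0.02 | 0.06 | 0.1 | 0.3 | 0.4 | $\ge0.5$ |
|---|---|---|---|---|---|---|---|---|
| Lower bound | 1.618 | 1.573 | 1.529 | 1.358 | 1.194 | 1 | 1 | 1 |
| Upper bound | 1.618 | 1.618 | 1.618 | 1.618 | 1.618 | 1.5 | 1.222 | 1 |

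The experimentally optimal MBAS shifts in [2] lie between $0.01$ and $0.06$. Throughout this range, the two choices of sign matrix have different convergence conditions.

## 4. Conclusions

The iterate at which the sign matrix is evaluated affects the convergence of the MBAS method. For symmetric positive definite matrices, freezing the signs raises the sharp shift-independent condition from $\lambda_{\min}>1$ to $\lambda_{\min}>(1+\sqrt5)/2$. The original conditions are recovered for $\alpha\ge1/2$ in that case, and for $\alpha\ge3$ without symmetry.

We have not computed the constant $\alpha_1$ of Theorem 2.7. The exact value of $\lambda^*(\alpha)$ for $\alpha_1<\alpha<1/2$ remains open, and the shifts $1/2$ and $3$ are not claimed to be the smallest possible.
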